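# Tracking MPC with artificial references beyond periodic targets: an exact condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) with artificial references for nonlinear systems that admit reference generic terminal ingredients. Köhler, Müller and Allgöwer conjectured that this approach extends from periodic references to any finitely parameterized class, and they left general non-periodic references open. We determine when these extensions are possible.

For a compact, shift-invariant, finitely parameterized class, and for the class of all references in a compact set, a suitable offset cost exists for arbitrarily small constraint margins if and only if the class is chain mixing. Otherwise, no controller succeeds once the margin is small. The scheme works with any prediction horizon, remains feasible under arbitrary target changes, and exponentially stabilizes every member of the class from the whole feasible set. It requires large offset weights, globally optimal solutions and, in discrete time, a finite preview of the target or knowledge of its parameter.

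For input-affine continuous-time systems with convex input constraints and a terminal cost parameterized by the reference state, no preview beyond the prediction horizon is needed. This fails in discrete time.

## I. Introduction

Model predictive control (MPC) enforces constraints by solving a finite-horizon optimal control problem at each sampling instant. If the target changes online, a terminal constraint centered at the target may become infeasible. The usual remedy is to center it at an *artificial reference*, which is optimized online and drawn towards the target by an offset cost [2]–[5].

For nonlinear systems, this requires terminal ingredients that are valid for every possible artificial reference. Köhler, Müller and Allgöwer [1] showed how to compute them, and obtained a tracking scheme for periodic targets under a convexity condition. In [1, Sec. IV-A], they describe general non-periodic trajectories as an open issue and conjecture an extension to every finitely parameterized class of references. This paper addresses both questions.

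### Related work

Artificial references have been chosen as steady states [2], [3], as trajectories of a fixed period [4], [5], and as harmonic signals of a fixed frequency [7]; see the survey [6]. The convergence proofs use an offset cost that does not increase under the time shift, typically together with convexity. For setpoints, convexity has been relaxed by a change of coordinates [8] and by more general offset costs [9]. We show in Section II that a convex finitely parameterized class consists of sums of sinusoids with fixed frequencies. Thus, the conjecture needs a different argument.

Control contraction metrics stabilize all trajectories without preview [10]. That result assumes a metric on the whole state space and does not enforce constraints.

Several known ideas are used below. Chains with small jumps are due to Conley [11]; see [12] for chain mixing and [13] for control systems. Passing between contracting neighborhoods of references is the principle of sequential composition [14], and it is used for reference updates in [5]. Treating the timing along a path as a degree of freedom is standard in path following [15], [16]. Backward induction for pursuit games is classical [17], as is the idea that a faster pursuer can follow the evader's trail.

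### Contribution

We assume throughout that the terminal ingredients of [1] are available and that the references lie strictly inside the constraints.

- **An exact condition (Theorem 1).** For the two kinds of classes above, chain mixing is equivalent to the existence of a successful offset cost for every constraint margin. It is also equivalent to open-loop trackability with complete knowledge of the future. In this formulation, the conjecture is false in general, but true for all connected classes with dense recurrent parameters.
- **General non-periodic targets (Theorem 2).** In the input-affine continuous-time setting of Section V, the target need only be known over the prediction horizon, which may be a single sampling period.
- **Limits (Proposition 4).** Theorem 2 has no counterpart for general discrete-time systems. In continuous time, limited preview can force a transient that is inversely proportional to the constraint margin.

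These are existence results. The offset cost comes from a dynamic programming recursion, and we make no claim about its computational complexity.

### Outline

Section II introduces the scheme. Section III constructs the offset cost from a pursuit game. Section IV gives the exact condition, and Section V removes the preview in continuous time. Section VI contains examples, and Section VII concludes.

## II. Tracking MPC with artificial references

### A. Notation

We write $\|x\|_Q^2=x^\top Qx$. The closed ball of radius $\epsilon$ is $\mathcal B_\epsilon$, and $\oplus$ is the Minkowski sum. For a sequence $r$, let $|r|_T^2=\sum_{k=0}^T\|r(k)\|^2$.

### B. Setup

Consider
$$x(t+1)=f(x(t),u(t)),\qquad z(t)=(x(t),u(t))\in\mathcal Z,$$
with $f$ continuous and $\mathcal Z$ compact. Let $\mathcal Z_r\subset\operatorname{int}\mathcal Z$ be compact. A *reference* is a trajectory $r=(x_r,u_r)$ on $t\ge0$ with values in $\mathcal Z_r$. A *two-sided* reference is defined for negative times as well.

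**Definition 1.** A *class* $\mathcal C$ is a nonempty set of references that is closed under pointwise limits and under the shift $r\mapsto r(\cdot+1)$. It is *finitely parameterized* if it consists of the references
$$r_\theta(t)=\mu(S^t\theta),\qquad\theta\in\Theta,$$
where $\Theta\subset\mathbb R^{n_\theta}$ is compact, $\mu$ and $S$ are Lipschitz, and $S(\Theta)=\Theta$.

The set $\mathcal C_{\rm all}$ of all references is also a class, if it is nonempty.

We call $p_r(t)=r(t)$ the *position* of $r$; this definition changes in Section V. The sets $\mathcal A_t=\{p_r(t):r\in\mathcal C\}$ are compact and decreasing. Their intersection $\mathcal A$ is the *core* of the class. By compactness,
$$\max_{a\in\mathcal A_t}\operatorname{dist}(a,\mathcal A)\to0\qquad(t\to\infty).\tag{1}$$
Every $a\in\mathcal A$ lies on a two-sided reference with positions in $\mathcal A$ and all tails in $\mathcal C$. To see this, take $r^k\in\mathcal C$ with $p_{r^k}(k)=a$ and pass to a subsequential limit of $r^k(k+\cdot)$.

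### C. Terminal cost and terminal set

The stage cost is $\ell(x,u,r)=\|x-x_r\|_Q^2+\|u-u_r\|_R^2$, with $Q,R$ positive definite. Let
$$V_f(x,r)=\|x-x_r\|^2_{P_f(r)},\qquad k_f(x,r)=u_r+K_f(r)(x-x_r).$$

**Assumption 1.** On $\mathcal Z_r$, the map $K_f$ is continuous, $P_f$ is Lipschitz, and $c_lI\le P_f\le c_uI$ with $c_l>0$. There is $\bar\alpha>0$ such that
$$V_f\big(f(x,k_f(x,r)),r^+\big)\le V_f(x,r)-\ell(x,k_f(x,r),r),\qquad(x,k_f(x,r))\in\mathcal Z,$$
whenever $r,r^+\in\mathcal Z_r$, $x_r^+=f(r)$ and $V_f(x,r)\le\bar\alpha$.

This is [1, Ass. 2], with the regularity provided by the parameterization used there. After decreasing $\bar\alpha$, it holds for any other constraint set whose interior contains $\mathcal Z_r$. We fix $\alpha\in(0,\bar\alpha)$ and put $\mathcal X_f(a)=\{x:V_f(x,a)\le\alpha\}$.

### D. MPC scheme

Fix a horizon $N\ge1$. An input sequence $u$ is *admissible* for a state $x$ if the predicted trajectory satisfies the constraints at times $0,\dots,N-1$. Its cost is
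$$J_N(x,u,r)=\sum_{k=0}^{N-1}\ell(x(k),u(k),r(k))+V_f(x(N),p_r(N)).$$

At time $t$, the controller receives a state-input signal $v=v(\cdot|t)$ on $\{0,\dots,N+H\}$. We call $H\ge0$ the *preview*. The signal need not be reachable, and it may be revised at every step. Put $w_v=(p_v(N),\dots,p_v(N+H))$. The scheme solves
$$\begin{aligned}\min_{u,\ r\in\mathcal C}\quad&J_N(x(t),u,r)+\omega\,|r-v|_N^2+\omega'\,\Phi(p_r(N),w_v)^2\\ \text{s.t.}\quad&u\text{ admissible for }x(t),\qquad x(N)\in\mathcal X_f(p_r(N)),\end{aligned}\tag{2}$$
and applies the first input of a global minimizer. The continuous function $\Phi$ is to be designed. Minimizers exist by compactness whenever (2) is feasible.

For a finitely parameterized class, the decision variables are $u$ and $\theta$. A target in the class then enters through its parameter, which determines the preview.

**Definition 2.** The scheme *tracks* $\mathcal C$ if it is recursively feasible for arbitrary signals $v(\cdot|t)$, and there are $C>0$ and $\lambda\in(0,1)$ such that
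$$\sqrt{\ell_e(t)}\le C\lambda^t\|x(0)-x_e(0)\|+C\sum_{s=0}^t\lambda^{t-s}d(s)\tag{3}$$
for every feasible $x(0)$, all signals $v(\cdot|t)$, and every $r_e=(x_e,u_e)\in\mathcal C$. Here,
$$\ell_e(t)=\ell(x(t),u(t),r_e(t)),\qquad d(s)=|v(\cdot|s)-r_e(s+\cdot)|_{N+H}.$$

For $d=0$, this is uniform exponential stability of the target on the whole feasible set.

### E. Preliminary results

The next result shows why convexity of the output trajectories cannot be retained.

**Proposition 1.** Let $\mathcal C$ be finitely parameterized and $h$ Lipschitz. If $Y=\{h\circ r:r\in\mathcal C\}$ is convex, then there are at most $n_\theta+1$ frequencies $\nu_j$ such that every $y\in Y$ has the form $y(t)=\sum_jc_je^{i\nu_jt}$.

*Proof.* The restriction of $Y$ to a finite time window is convex and is a Lipschitz image of $\Theta$. Its Hausdorff dimension, and hence its affine dimension, is at most $n_\theta$. Finitely many affinely independent sequences remain so on some finite window. Thus, $\dim\operatorname{span}Y\le n_\theta+1$.

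The shift maps the compact set $Y$ onto itself. It is therefore an invertible linear map of $\operatorname{span}Y$ with bounded positive and negative powers. Such a map is diagonalizable, with eigenvalues of modulus one. ∎

**Remark 1.** Monotonicity of the offset cost is also restrictive. Suppose that it does not increase under $S$ and lies between positive multiples of $\|\theta-\theta_e\|^2$. Then $\|S^t\theta-S^t\theta_e\|\le C\|\theta-\theta_e\|$ for all $t$. This excludes a frequency that varies continuously with $\theta$.

## III. Offline design of the offset cost

This section uses only compactness of $\mathcal C$ and the following three facts.

- **(F1)** There are $\bar J\ge\alpha$ and $L>0$ with the following properties. For admissible inputs, $J_N\le\bar J$, and $\sqrt{J_N}$ is $L$-Lipschitz in $r$ with respect to $|\cdot|_N$. If $V_f(x,a)\le\bar\alpha$ for some position $a$, then $\sqrt{V_f(x,\cdot)}$ is $L$-Lipschitz.
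- **(F2)** Starting from $V_f\le\bar\alpha$, the terminal controller along any reference satisfies the constraints. In each step, it decreases $V_f$ by at least the stage cost and contracts $\sqrt{V_f}$ by a factor $\rho<1$.
- **(F3)** The stage cost of a step starting at $x$ is at least $c_\ell\|x-x_r\|^2$, with $c_\ell>0$.

For (F1), note that $\sqrt{J_N}$ is the norm of a vector of weighted errors, that $P_f^{1/2}$ is Lipschitz, and that all states involved are bounded. The other two facts hold with $\rho^2=e^{-\lambda_{\min}(Q)/c_u}$ and $c_\ell=\lambda_{\min}(Q)$.

### A. Changing the artificial reference

For $a,b\in\mathcal A_0$, write $a\to_\delta b$ if some reference $r$, not necessarily in $\mathcal C$, satisfies
$$\|p_r(0)-a\|<\delta,\qquad\|p_r(1)-b\|<\delta.\tag{4}$$
This relation is open. We omit the subscript for the particular value
$$\delta=\frac1L\min\Big\{\sqrt{\bar\alpha}-\sqrt\alpha,\ \frac{1-\rho}2\sqrt\alpha\Big\}.\tag{5}$$

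**Lemma 1.** If $a\to b$, then the terminal controller along the reference in (4) steers every $x\in\mathcal X_f(a)$ into $\mathcal X_f(b)$ in one admissible step.

*Proof.* By (F1), $\sqrt{V_f(x,p_r(0))}\le\sqrt\alpha+L\delta\le\sqrt{\bar\alpha}$. Hence (F2) applies, and the successor $x^+$ satisfies
$$\sqrt{V_f(x^+,b)}\le\rho(\sqrt\alpha+L\delta)+L\delta\le\sqrt\alpha.\qquad∎$$

### B. A pursuit game

The pursuer is the terminal position of the artificial reference. It moves in $\mathcal P=\mathcal A_N$ according to $\to$. The target moves in $\mathcal T=\{w_r:r\in\mathcal C\}$ according to
$$w\Rightarrow w^+\quad\text{if}\quad w=w_r,\ w^+=w_{r(\cdot+1)}\ \text{ for some }r\in\mathcal C.$$
The set $\mathcal T$ and the relation $\Rightarrow$ are compact. We write $w=(w_0,\dots,w_H)$. In each round, the target moves first.

Define subsets of $\mathcal P\times\mathcal T$ by
$$\begin{aligned}\mathcal W_0&=\{(a,w):\|a-w_0\|<\delta\},\\ \mathcal W_{k+1}&=\{(a,w):\text{for every }w\Rightarrow w^+\text{ there is }a\to b\text{ with }(b,w^+)\in\mathcal W_k\}.\end{aligned}$$
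If $(a,w)\in\mathcal W_0$ and $w\Rightarrow w^+$, then $a\to w_0^+$. Consequently $\mathcal W_0\subseteq\mathcal W_1$, and the sets increase. The game is *winnable* if they cover $\mathcal P\times\mathcal T$.

From outside $\mathcal W_k$, the target has a move after which every reply lies outside $\mathcal W_{k-1}$. To prove $(a,w)\in\mathcal W_k$, it therefore suffices to give any strategy, possibly with memory, that reaches $\mathcal W_0$ within $k$ rounds.

**Lemma 2.** Suppose that the game is winnable. Then there is a smooth, globally Lipschitz function $\Phi\ge0$ on the ambient Euclidean space with the following properties.

1. It vanishes on $\mathcal D=\{(w_0,w):w\in\mathcal T\}$.
2. For every $(a,w)\in(\mathcal P\times\mathcal T)\setminus\mathcal W_0$ and every $w\Rightarrow w^+$, there is $b\in\mathcal P$ with
$$a\to b,\qquad\Phi(b,w^+)\le\Phi(a,w)-1.\tag{6}$$

*Proof.* **Part I: Openness.** For an open $U\subseteq\mathcal P\times\mathcal T$, the set
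$$O(U)=\{(a,w^+):a\to b\text{ and }(b,w^+)\in U\text{ for some }b\}$$
is open. Suppose that $\mathcal W_k$ is open. The complement of $\mathcal W_{k+1}$ is a projection of the compact set
$$\{(a,w,w^+):w\Rightarrow w^+,\ (a,w^+)\notin O(\mathcal W_k)\}.$$
By induction, all $\mathcal W_k$ are open. Compactness gives $\mathcal W_{\bar k}=\mathcal P\times\mathcal T$ for some $\bar k$.

**Part II: Compact subsets.** Put $\mathcal K_{\bar k}=\mathcal P\times\mathcal T$ and proceed downwards. Given a compact $\mathcal K_k\subseteq\mathcal W_k$, choose $\eta_k>0$ such that its closed $\eta_k$-neighborhood $\mathcal K_k'$ in $\mathcal P\times\mathcal T$ lies in $\mathcal W_k$.

If $k\ge1$, exhaust $\mathcal W_{k-1}$ by increasing open sets $U_j$ whose closures lie in it. The sets $O(U_j)$ cover the compact set
$$\{(a,w^+):(a,w)\in\mathcal K_k',\ w\Rightarrow w^+\}.$$
Choose $j$ so large that $O(U_j)$ contains this set and $\mathcal D\subseteq U_j$. Put $\mathcal K_{k-1}=\overline{U_j}$. From $\mathcal K_k'$, the pursuer can then reach $\mathcal K_{k-1}$ in one round.

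**Part III: The function.** With $\eta=\min_k\eta_k$ and $\Lambda>4\bar k/\eta$, define
$$\Psi=\min_{0\le k\le\bar k}\Big(2k+\Lambda\max\{0,\operatorname{dist}(\cdot,\mathcal K_k)-\eta/2\}\Big).$$
This function is $\Lambda$-Lipschitz and vanishes within distance $\eta/2$ of $\mathcal D$.

On $\mathcal P\times\mathcal T$ we have $\Psi\le2\bar k$. A minimizing index $k$ at $(a,w)$ thus satisfies $(a,w)\in\mathcal K_k'$. Outside $\mathcal W_0$, this forces $k\ge1$. By Part II, the pursuer can achieve
$$\Psi(b,w^+)\le2k-2\le\Psi(a,w)-2.$$
Let $\Phi$ be a mollification of $\Psi$ with radius less than $\min\{\eta/2,1/(2\Lambda)\}$. Then $\Phi=0$ on $\mathcal D$ and $|\Phi-\Psi|\le1/2$, which gives (6). ∎

The function $\Phi$ may increase when the artificial reference is simply shifted. This is how the obstruction in Remark 1 is avoided.

### C. Closed-loop properties

Let $\bar\Phi=\max_{\mathcal P\times\mathcal T}\Phi$, let $D$ be the diameter of $\mathcal C$ in $|\cdot|_N$, and put
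$$c=\min\Big\{\frac12,\ \frac{c_\ell\alpha}{2c_u\bar J},\ \frac1{1+2\bar\Phi^2}\Big\}.$$

**Proposition 2.** Let Assumption 1 hold, let the game be winnable, and take $\Phi$ from Lemma 2. The scheme (2) tracks $\mathcal C$ whenever
$$\omega>\max\{2\bar J/\delta^2,\ 2L^2/c\},\qquad\omega'\ge2(\bar J+\omega D^2).\tag{7}$$

*Proof.* The constraints in (2) do not involve $v$. Shifting a feasible solution and appending the terminal controller proves recursive feasibility.

Fix $r_e\in\mathcal C$. Consider (2) at the actual state $x(t)$, but with $r_e(t+\cdot)$ in place of $v$. Let $W_t$ be its optimal value. Let $G_t\ge W_t$ be its objective evaluated at the solution $(u,r)$ that is actually applied. Write $a=p_r(N)$, and let $w,w^+$ be the elements of $\mathcal T$ given by $r_e$ at times $t,t+1$.

**Part I: Bounds.** By (7),
$$W_t\le\omega'(\tfrac12+\bar\Phi^2).\tag{8}$$
Put $e_t=\|x(t)-x_e(t)\|$. If $c_ue_t^2\le\alpha$, the terminal controller along the target is feasible with zero offset cost, so $W_t\le c_ue_t^2$. Distinguishing this case from $c_ue_t^2>\alpha$, we obtain, for any $\bar W\ge\alpha$,
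$$W_t\le\bar W\quad\Longrightarrow\quad W_t\le(c_u\bar W/\alpha)\,e_t^2.\tag{9}$$
Furthermore, (F1) and the Cauchy–Schwarz inequality give
$$\ell_e(t)\le J_N(x(t),u,r_e(t+\cdot))\le(1+L^2/\omega)G_t\le(1+c/2)G_t.\tag{10}$$

**Part II: Decrease.** We show that
$$W_{t+1}\le(1+c/2)G_t-cW_t.\tag{11}$$

*Case 1: $G_t\le2\bar J$.* Then $\|a-w_0\|^2\le G_t/\omega<\delta^2$. Shift $u$ and append the terminal controller along the target. By Lemma 1, this input is feasible at time $t+1$ with the target as artificial reference. Its offset cost is zero, so (F2) yields
$$W_{t+1}\le J_N(x(t),u,r_e(t+\cdot))-\ell_e(t).$$
By (F3) and (9) with $\bar W=2\bar J$, we have $\ell_e(t)\ge cW_t$. Now (10) gives (11).

*Case 2: $G_t>2\bar J$ and $(a,w)\in\mathcal W_0$.* Since $a\to w_0^+$, the target is again a feasible artificial reference at time $t+1$. Hence $W_{t+1}\le\bar J\le G_t-W_t/2$.

*Case 3: $(a,w)\notin\mathcal W_0$.* Take $b$ from (6), which also shows $\Phi(a,w)\ge1$. Since $b\in\mathcal A_N$, some member of $\mathcal C$ has terminal position $b$. By Lemma 1, it is a feasible artificial reference at time $t+1$. Therefore,
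$$W_{t+1}\le\bar J+\omega D^2+\omega'(\Phi(a,w)-1)^2\le\omega'\Phi(a,w)^2-\omega'/2\le G_t-cW_t,$$
where the last step uses (8).

**Part III: Arbitrary signals.** The square root of the objective in (2) is Lipschitz in $v$, with a constant $\kappa$ independent of $(x,u,r)$. The applied solution is optimal for $v(\cdot|t)$, and hence
$$\sqrt{G_t}\le\sqrt{W_t}+2\kappa d(t).\tag{12}$$
Put $\lambda^2=1-c/2$. Inserting (12) into (11) and using $1+c/2\le2\lambda$ gives
$$\sqrt{W_{t+1}}\le\lambda\sqrt{W_t}+4\kappa d(t).$$
Iterate this inequality, bound $W_0$ by (8) and (9), and bound $\ell_e(t)$ by (10) and (12). This proves (3). ∎

## IV. A necessary and sufficient condition

### A. Chain mixing

**Definition 3.** A *$\delta$-chain of length $T\ge1$* is a sequence $a_0\to_\delta\dots\to_\delta a_T$ in the core $\mathcal A$. The class is *chain transitive* if, for every $\delta>0$, every point of $\mathcal A$ is joined to every other point and to itself by a $\delta$-chain. It is *chain mixing* if, for each $\delta$, one length $T$ works for all pairs.

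The pairs joined by a $\delta$-chain of a given length form an open set. In a chain transitive class, chains of bounded length therefore suffice for each $\delta$.

The next assumption is used only for necessity.

**Assumption 2.** All positions of two-sided references lie in $\mathcal A$.

It always holds for $\mathcal C_{\rm all}$. It holds for a finitely parameterized class if we take $\mathcal Z_r=\mu(\Theta)$, a restriction that preserves Assumption 1.

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

- **(a)** For every $\epsilon>0$ and all $r,r_e\in\mathcal C$, some trajectory in $\mathcal Z_r\oplus\mathcal B_\epsilon$ satisfies $x(0)=x_r(0)$ and $x(t)-x_e(t)\to0$.
- **(b)** The class is chain mixing.
- **(c)** For every compact $\mathcal Z$ with $\mathcal Z_r\subset\operatorname{int}\mathcal Z$, every corresponding $\alpha\in(0,\bar\alpha)$ and every $N\ge1$, there are a finite preview $H$ and a smooth $\Phi$ such that (2) tracks $\mathcal C$ for all weights satisfying (7).

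The implication (b) ⇒ (c) does not require Assumption 2.

*Proof.* **Part I: (b) ⇒ (c).** Take $\delta$ from (5) and $T$ from Definition 3. By (1), there is $T_1\ge1$ such that all points of $\mathcal A_{T_1}$ have distance less than $\delta$ from $\mathcal A$. Set $H=T_1+T$.

Given $(a,w)$, the pursuer follows a member of $\mathcal C$ with terminal position $a$ for $T_1$ rounds. In the last of these rounds, it lands on a nearby point of $\mathcal A$ instead. It then follows a chain of length $T$ to a point $b\in\mathcal A$ with $\|b-w_H\|<\delta$. After $H$ rounds, the first component of the target is the original $w_H$. Thus, $\mathcal W_0$ is reached, and Proposition 2 applies.

**Part II: (c) ⇒ (a).** Take $\mathcal Z=\mathcal Z_r\oplus\mathcal B_\epsilon$ and $v(\cdot|t)=r_e(t+\cdot)$. The state $x_r(0)$ is feasible, so (3) applies.

**Part III: (a) ⇒ (b).** Fix any $\delta>0$. Call a two-sided signal $z$ an *$\epsilon$-splice* if it has values in $\mathcal Z_r\oplus\mathcal B_\epsilon$ and follows the dynamics, except for one state jump of size at most $\epsilon$.

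For sufficiently small $\epsilon$, the following holds. For every $\epsilon$-splice $z$ and every integer $k$, some two-sided reference $\beta$ satisfies
$$\|p_\beta(j)-p_z(k+j)\|<\delta/2,\qquad j=0,1.$$
Otherwise, shift counterexamples with $\epsilon\to0$ to $k=0$. A subsequence converges to a two-sided reference, which is a contradiction.

Fix such an $\epsilon$. By Assumption 2, $\operatorname{dist}(p_z(k),\mathcal A)<\delta/2$ for all $k$. Replacing each $p_z(k)$ by a nearest point of $\mathcal A$ therefore turns a splice into a $\delta$-chain. Points already in $\mathcal A$ are unchanged.

Now let $a,b\in\mathcal A$. Choose a two-sided reference $\gamma$ in the core, with tails in $\mathcal C$ and $p_\gamma(0)=b$. Let $r_e\in\mathcal C$ be a subsequential limit of $\gamma(\cdot-k)$ as $k\to\infty$. For each $T$, the point $p_{r_e}(T)\in\mathcal A$ is a limit of past positions of $\gamma$. Following $\gamma$ thus gives a $\delta$-chain from $p_{r_e}(T)$ to $b$.

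For $j=1,2$, choose a two-sided reference $r^j$ with tails in $\mathcal C$ and $p_{r^j}(-j)=a$. By (a), a trajectory from the state of $r^j$ at time $0$ converges to $x_e$. Use $r^j$ before time $0$, this trajectory until time $T$, and $r_e$ from time $T$ on. For large $T$, both signals are $\epsilon$-splices. They give chains from $a$ to $p_{r_e}(T)$ of lengths $T+1$ and $T+2$.

Consequently, any $a$ is joined to any $b$ by chains of two consecutive lengths. In particular, a fixed point $o\in\mathcal A$ is joined to itself by chains of every sufficiently large length. Chains to and from $o$ can be taken of bounded length. Inserting a loop at $o$ gives one common length for all pairs. ∎

Statement (a) allows any input and complete knowledge of the future. If the class is not chain mixing, then for small margins no controller can track all of its members from all feasible states.

### B. Finitely parameterized classes

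A parameter $\theta$ is *recurrent* if $S^t\theta$ returns arbitrarily close to $\theta$ at arbitrarily large times.

**Corollary 1.** Let Assumption 1 hold. If $\mathcal C$ is finitely parameterized, $\Theta$ is connected, and the recurrent parameters are dense, then statement (c) of Theorem 1 holds.

*Proof.* We adapt the known argument for maps, cf. [12]. The core $\mathcal A=\mu(\Theta)$ is connected. Fix $\delta>0$ and $a\in\mathcal A$. Some $r_\theta$ starts in the open ball of radius $\delta/2$ about $a$ and returns to it at a time $T_a\ge2$. Replacing its endpoints joins any two points of $\mathcal A$ in this ball by a $\delta$-chain of length $T_a$.

Cover $\mathcal A$ by $M$ such balls, and let $T^*$ be the product of their return times. Two points of $\mathcal A$ in the same ball are joined by a chain of length $T^*$. By connectedness, any two points are joined by a chain of length $MT^*$. ∎

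### C. Unreachable targets

If an optimal member of $\mathcal C$ is known, supplying it as $v$ stabilizes it exponentially. The following bounds do not require an infinite-horizon optimum to exist.

**Corollary 2.** Suppose that the scheme tracks $\mathcal C$ and $x(0)$ is feasible.

1. There is $C'$ such that, for every signal $v$ supplied as $v(\cdot|t)=v(t+\cdot)$ and every $T$,
$$|z-v|_T\le C'\min_{r\in\mathcal C}\big(\|x(0)-x_r(0)\|+|r-v|_{T+N+H}\big).$$
2. Let $h$ be Lipschitz, and let $y_e$ be a bounded output signal known in advance. For suitable signals $v(\cdot|t)$,
$$|h\circ z-y_e|_T^2\le\min_{r\in\mathcal C}|h\circ r-y_e|_T^2+O(\sqrt T).$$

*Proof.* The first claim follows from (3), Young's convolution inequality and the triangle inequality.

For the second, divide time into blocks of lengths $1,2,3,\dots$. On each block, supply a member of $\mathcal C$ with the least output error on that block. Apply (3) from the start of the block. Since feasible states are bounded, the closed-loop cost on the block exceeds this least cost by at most a constant. Up to time $T$, there are $O(\sqrt T)$ complete blocks and a remainder of length $O(\sqrt T)$. ∎

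## V. Continuous-time dynamics: tracking without preview

Consider $\dot x=f(x,u)=f_0(x)+B(x)u$, with $f_0$ and $B$ locally Lipschitz. Let
$$\mathcal Z_r=\mathcal X_r\times\mathcal U_r\subset\operatorname{int}\mathcal Z,\qquad\mathcal Z=\mathcal X\times\mathcal U.$$
All these sets are compact, and the input sets are convex. The state sets may be non-convex. Inputs are measurable, and we take $\mathcal C=\mathcal C_{\rm all}\neq\emptyset$. The sampling period is arbitrary and serves as the unit of time.

**Assumption 3.** The matrices $P_f=P_f(x_r)$ and $K_f(r)$ have the regularity and bounds of Assumption 1. There is $\bar\alpha>0$ such that, along every reference and from $V_f\le\bar\alpha$, the terminal controller satisfies the constraints and $\frac{d}{dt}V_f\le-\ell$ almost everywhere.

Such ingredients are constructed in [1, App. C].

The position is now $p_r(t)=x_r(t)$. Sums of stage costs become integrals, so that $\ell_e(t)$ is the cost accrued on $[t,t+1]$. We put
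$$|r|_N^2=\int_0^N\|r(s)\|^2\,ds+\|x_r(N)\|^2.$$
Problem (2) is solved at integer times, with $v$ square integrable and its terminal state specified. The optimal input is applied for one time unit.

Facts (F1) and (F2) hold as before. For (F3), let $e=x-x_r$. Since $f$ is Lipschitz on $\mathcal Z$,
$$\max_{[0,1]}\|e\|\le\int_0^1(\|e\|+\|\dot e\|)\,ds\le c_\ell^{-1/2}\Big(\int_0^1\ell\,ds\Big)^{1/2}$$
for some $c_\ell>0$. Thus, (3) also bounds the state error between sampling instants.

Compactness now refers to locally uniform convergence of states and weak $L^2_{\rm loc}$ convergence of inputs. Limits satisfy the dynamics because $f$ is input-affine, and they satisfy the input constraints by convexity. The objective is lower semicontinuous, so minimizers exist. All results of Section III therefore remain valid.

**Theorem 2.** In this setting and under Assumption 3, the following statements are equivalent.

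- **(a)** Statement (a) of Theorem 1 holds.
- **(b)** The class $\mathcal C_{\rm all}$ is chain transitive.
- **(c)** For every constraint set $\mathcal Z$ as above, every corresponding $\alpha\in(0,\bar\alpha)$ and every $N\ge1$, there is a smooth $\Phi$ such that (2) **with $H=0$** tracks $\mathcal C_{\rm all}$ for all weights satisfying (7).

*Proof.* Parts II and III of the proof of Theorem 1 give (c) ⇒ (a) ⇒ (b). In Part II, use a product neighborhood contained in $\mathcal Z_r\oplus\mathcal B_\epsilon$. In Part III, use the compactness just described.

It remains to show that (b) makes the game with $H=0$ winnable. Take $\delta$ from (5) and $T_1$ as before. Let $\bar T$ bound the lengths of the $\delta$-chains needed to join points of $\mathcal A$.

**Part I: The trail.** Each move of the target is realized by a piece of a reference of unit duration. After each move, the pursuer selects such a piece. After $k$ rounds, the pieces form a state trajectory $\gamma:[0,k]\to\mathcal X_r$, where $\gamma(k)$ is the current position of the target.

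This trajectory extends within $\mathcal Z_r$ by $N$ time units into the past and indefinitely into the future. Hence $\gamma(s)\in\mathcal A_{N+s}\subseteq\mathcal P$ for every *real* $s\in[0,k]$, and every piece of $\gamma$ is the beginning of a reference.

**Part II: Reaching the trail.** In the first $T_1$ rounds, the pursuer enters $\mathcal A$ as in the proof of Theorem 1. It then knows $\gamma(T_1)$. It follows a chain of length $T\le\bar T$ to a point of $\mathcal A$ at distance less than $\delta$ from $\gamma(T_1)$. At time $k=T_1+T$, its position $a$ satisfies
$$\|a-\gamma(k-\tau)\|<\delta\tag{13}$$
with the delay $\tau=T$.

**Part III: Reducing the delay.** Choose $\tau_0>0$ with $\tau_0\max_{\mathcal Z_r}\|f\|<\delta$. Suppose that (13) holds, and put
$$\tau^+=\max\{0,\tau-\tau_0\},\qquad b=\gamma(k+1-\tau^+).$$
The point $b$ is known once the target has made its next move. The piece of $\gamma$ on $[k-\tau,k+1-\tau]$ starts at distance less than $\delta$ from $a$. By the choice of $\tau_0$, it ends at distance less than $\delta$ from $b$. Thus $a\to b$, and (13) holds at time $k+1$ with delay $\tau^+$.

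The delay vanishes after at most
$$T_1+\bar T+\lceil\bar T/\tau_0\rceil\tag{14}$$
rounds in total, whatever the target does. Proposition 2 completes the proof. ∎

**Remark 2.** The system is generally unable to traverse the target's state trajectory at a higher speed. Only the center of the terminal set does so, and contraction of the terminal set absorbs the resulting mismatch. The trail is needed only in the proof: in the scheme, $\Phi$ depends on the two states $x_r(N)$ and $x_v(N)$ alone.

The same argument gives a statement without any chain condition, for a controller that is not of the form (2).

**Proposition 3.** Let Assumption 3 hold, and let $x(0)=\bar x$, where $(\bar x,\bar u)\in\mathcal Z_r$ is a steady state. There is a controller that knows the target reference only one sampling period ahead, always satisfies the constraints $\mathcal Z$, and has the following property. Whenever some reference starting at $\bar x$ converges to the target, so does the closed loop.

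*Proof.* Rest at $\bar x$ until an integer time $k$ at which $\|x_e(k)-x_r(T)\|<\delta$ for some integer $T$ and some reference $r$ starting at $\bar x$. Such a time exists for every target in the statement.

Apply $u_r$ for $T$ time units. Then (13) holds with $\gamma=x_e$ and delay $T$. Implement the moves of Part III by Lemma 1. Once the delay is zero, use the terminal controller along the target. ∎

## VI. Examples

### A. Oscillations with a free frequency

Suppose that a class is parameterized by a phase $\varphi$ on the circle and by a vector $\vartheta$ in a compact connected set, with
$$S(\varphi,\vartheta)=(\varphi+\nu(\vartheta),\vartheta).$$
Every parameter is recurrent. Under Assumption 1, Corollary 1 applies even when the frequency $\nu$ varies with $\vartheta$.

The corollary also covers connected classes of a fixed period, connected chaotic sets with dense periodic orbits, and, by Poincaré recurrence, connected classes that preserve a finite measure of full support.

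### B. A class for which the conjecture fails

Let $x^+=u$ be scalar, with $\Theta=[0,1]$, $S\theta=\theta^2$ and $\mu(\theta)=(\theta,\theta^2)$. Assumption 1 holds with $K_f=0$ and $P_f=Q$.

Take $\mathcal Z=\mu(\Theta)\oplus\mathcal B_{0.1}$. If $(x,u)\in\mathcal Z$ and $x\le0.4$, then $u\le0.5^2+0.1<0.4$. The constant target $1$ therefore cannot be approached from the feasible state $0$, although the class is connected and has a single parameter.

### C. Mechanical systems with obstacles

Consider a smooth, fully actuated system
$$M(q)\ddot q+\Gamma(q,\dot q)+g(q)=u,$$
with $M$ invertible and $\Gamma$ a quadratic form in $\dot q$. Let $\mathcal X_r=\mathcal Q\times\mathcal V$, where $\mathcal Q$ is any compact connected set and $\mathcal V$ is compact, convex and contains $0$. Assume $g(\mathcal Q)\subseteq\mathcal U_r$.

A smooth gain $K_f(r)$ makes the closed-loop Jacobian equal to a fixed Hurwitz matrix. Assumption 3 thus holds with a constant $P_f$, by the linearization argument in [1, Lemma 3].

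Let $q(\cdot)$ be the configuration of a two-sided reference, and let $\sigma\in[0,1]$. By time scaling [18], $t\mapsto q(s+\sigma t)$ defines a reference with input $\sigma^2u_r+(1-\sigma^2)g(q)\in\mathcal U_r$. The points
$$\big(q(s_k),\sigma_k\dot q(s_k)\big),\qquad s_{k+1}=s_k+\sigma_k,$$
form a $\delta$-chain if $\sigma_k$ changes slowly enough. Such chains lead from every point of the core to a rest state, and from a rest state to every point of the core. Rest states are joined by chains because $\mathcal Q$ is connected.

By Theorem 2, a scheme with a horizon of one sampling period tracks every reference, regardless of the shape of $\mathcal Q$.

### D. The price of limited preview

Fix $P\in\mathbb N$, and let $\nu=\pi/(4P+8)$. Consider two systems with state $x\in\mathbb C$:

1. $\dot x=(iu_1+u_2)x$, with $\mathcal X_r$ the unit circle and $\mathcal U_r=[0,\nu]\times\{0\}$.
2. $x^+=u$, with $\mathcal Z_r=\{(e^{ij\nu},e^{i(j+s)\nu}):j\in\mathbb Z,\ s\in\{0,1\}\}$.

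Both have an invertible input matrix along references, and hence admit terminal ingredients with constant $P_f$. In both, any reference state can be steered to any other in time $2\pi/\nu$ within $\mathcal Z_r$. Thus, $\mathcal C_{\rm all}$ is chain mixing.

**Proposition 4.** Let $x(0)=1$. Consider any deterministic controller that satisfies the constraints $\mathcal Z_r\oplus\mathcal B_\epsilon$ and knows the target only $P$ time units ahead.

- For system 1, some target remains at an angle of at least $\pi/2$ from the state until time $\pi/(4\epsilon)$.
- For system 2 and sufficiently small $\epsilon$, some target remains at a distance from the state that is bounded away from zero for all time.

*Proof.* Consider system 1. Start the target at $-1$. Let $\Delta(t)$ be the continuous lift of the target angle minus the state angle, with $\Delta(0)=\pi$. On $[k,k+1)$, let the target move at speed $\nu$ if $\Delta(\max\{0,k-P-1\})\le\pi$, and let it rest otherwise. This is well defined, since that value of $\Delta$ depends only on earlier decisions.

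Given $t$, consider the last interval $[k,k+1)$ with $k\le t$ on which the target moves. At time $j=\max\{0,k-P-1\}$ we have $\Delta(j)\le\pi$. On $[j,t]$, the target advances by at most $\nu(P+2)=\pi/4$, and the state retreats by at most $\epsilon t$. Hence $\Delta(t)\le5\pi/4+\epsilon t$.

Similarly, $\dot\Delta\ge-\epsilon$ while the target moves, and $\dot\Delta\ge-\nu-\epsilon$ while it rests. Using the last resting interval, if there is one, gives $\Delta(t)\ge3\pi/4-\epsilon t$. This proves the first claim.

For system 2 and small $\epsilon$, round the state to the nearest point $e^{ij\nu}$. The constraints force the rounded angle to advance by exactly $0$ or $\nu$ in each step. The same argument applies without the terms $\epsilon t$. ∎

The second claim shows that the preview in Theorem 1 cannot be dropped. The first shows that the growth of the bound (14) for small margins reflects a real limitation.

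## VII. Conclusion

Given reference generic terminal ingredients, chain mixing determines whether MPC with artificial references can track a finitely parameterized class, or the class of all references, for arbitrarily small constraint margins. The class need not be periodic or convex. In the input-affine continuous-time setting, it suffices to know the target over the prediction horizon.

Open problems include the efficient computation of $\Phi$, guarantees for small offset weights and locally optimal solutions, and a version of Theorem 2 for piecewise constant inputs.

## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear model predictive control framework using reference generic terminal ingredients," *IEEE Trans. Autom. Control*, vol. 65, 2020. Extended version: arXiv:1909.12765.

[2] D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

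[3] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] D. Limon, M. Pereira, D. Muñoz de la Peña, T. Alamo, C. N. Jones, and M. N. Zeilinger, "MPC for tracking periodic references," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] J. Köhler, M. A. Müller, and F. Allgöwer, "A nonlinear tracking model predictive control scheme for dynamic target signals," *Automatica*, vol. 118, 2020.

[6] J. Köhler, M. A. Müller, and F. Allgöwer, "Analysis and design of model predictive control frameworks for dynamic operation – An overview," *Annu. Rev. Control*, vol. 57, 2024.

[7] P. Krupa, D. Limon, and T. Alamo, "Harmonic based model predictive control for set-point tracking," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] A. Cotorruelo, D. R. Ramirez, D. Limon, and E. Garone, "Nonlinear MPC for tracking for a class of nonconvex admissible output sets," *IEEE Trans. Autom. Control*, vol. 66, 2021.

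[9] R. Soloperto, J. Köhler, and F. Allgöwer, "A nonlinear MPC scheme for output tracking without terminal ingredients," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[10] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[12] D. Richeson and J. Wiseman, "Chain recurrence rates and topological entropy," *Topology Appl.*, vol. 156, 2008.

[13] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[14] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

[15] A. Bemporad, T.-J. Tarn, and N. Xi, "Predictive path parameterization for constrained robot control," *IEEE Trans. Control Syst. Technol.*, vol. 7, 1999.

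[16] T. Faulwasser and R. Findeisen, "Nonlinear model predictive control for constrained output path following," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[17] R. Isaacs, *Differential Games*. Wiley, 1965.

[18] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, vol. 106, 1984.
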